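# Hierarchical variational inequalities at single-level cost: variance reduction and a threshold at quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone variational inequality (VI) posed over the solution set of a second monotone VI, where both operators are averages of $n$ components. If the lower level is weakly sharp of order $\rho\in(1,2)$, the best known bound for accuracy $\varepsilon$ is $O(n+\sqrt n\,\varepsilon^{-2})$ component evaluations. Under a weaker error bound, we show that $O(n+\sqrt n\,\varepsilon^{-1})$ upper-level and $O(n\ln\ln(1/\varepsilon))$ lower-level evaluations suffice. The range $\rho<2$ is exact for this result. Under Attouch–Czarnecki growth of order $\rho\ge2$, we prove matching upper and lower bounds of order $\sqrt n\,\varepsilon^{-\rho}$ for finding an $\varepsilon$-optimal point within distance $\varepsilon$ of the feasible set.

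## 1 Introduction

An equilibrium problem often has many solutions, and a hierarchical VI uses a second criterion to choose among them. Most algorithms add a small multiple of the upper-level operator to the lower-level one. The size of this multiple trades feasibility against optimality, so both converge more slowly than for a single VI. We determine when a growth condition on the lower level removes this loss.

Let $\mathcal X$ be a finite-dimensional Euclidean space. Given monotone operators $F_1,F_2$ and convex functions $g_1,g_2$, the problem is to

$$
\text{find }x^*\in\mathcal S_2:=\operatorname{zer}(F_2+\partial g_2)\ \text{ with }\ \langle F_1(x^*),x-x^*\rangle+g_1(x)-g_1(x^*)\ge0\quad\forall x\in\mathcal S_2. \tag{P}
$$

Each $F_i$ is an average of $n$ components, and cost is measured in component evaluations.

**Example 1.1 (equilibrium selection).** If $F_1=\nabla f$ and $\mathcal S_2$ is the set of Nash equilibria of a monotone game, then (P) asks for an equilibrium minimizing $f+g_1$.

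**Example 1.2 (a sharp lower level with rotation).** On $\mathbb R^2$, let $F_2(s,t)=(t,-s)$ and $g_2(s,t)=\iota_{[0,1]}(s)+|t|+|t|^\rho$. Then $\mathcal S_2=[0,1]\times\{0\}$ is weakly sharp of order $\rho$ in the sense of Definition 2.1. Here $F_2$ varies along $\mathcal S_2$, which cannot happen when $F_2$ is the gradient of a convex function [12].

### 1.1 Related works

**Variational inequalities.** The variance-reduced extragradient method of Alacaoglu and Malitsky [3] solves a single finite-sum monotone VI with $O(n+\sqrt n\,\varepsilon^{-1})$ evaluations. This matches the lower bound of [4] for linear-span methods on saddle-point problems.

**Hierarchical VIs.** Deterministic regularization methods reach feasibility $O(K^{-\alpha})$ and optimality $O(K^{-(1-\alpha)})$ after $K$ iterations [5, 6, 7, 8]. The rate $O(1/K)$ on both levels is known under weak sharpness of order one [5].

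For finite sums, Dvurechensky, Ebner, Schnebel, Shtern and Staudigl [1, Theorem 2.6] bound both gaps under an Attouch–Czarnecki condition [9]. Under weak sharpness, their bounds become $O(K^{-\alpha})$ and $O(K^{-(1-2\alpha)})$ for $1-1/\rho<\alpha<1/2$. This gives at best $K^{-1/3}$ on both levels. The strongest results we know are in the subsequent paper [2]. Under weak sharpness, it obtains $O(n+\sqrt n\,\varepsilon^{-2})$ evaluations for $\rho<2$ and $O(n+\sqrt n\,\varepsilon^{-\rho}\ln^\rho(1/\varepsilon))$ for $\rho\ge2$.

**Techniques.** Describing a solution set by freezing the operator at one solution is the *minimum principle sufficiency* property of [10, 11]. Our lower-level solver is an inexact proximal extragradient scheme in the style of [13, 14], with a variance-reduced inner loop as in [15]. Superlinear convergence of proximal iterations under error bounds goes back to [16]; see [17] for such error bounds. Constant penalty weights under sharpness appear in [5, 18]. Our lower bound uses the technique of hiding a chain in random directions [19, 20].

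### 1.2 Outline of results and comparison

We work with weak sharpness (WS), a growth condition (G), and an error bound (EB). They satisfy (WS) $\Rightarrow$ (G) $\Rightarrow$ (EB). The table shows the dependence on $n$ and $\varepsilon$.

| Order | Bound in [2], under (WS) | This paper | Hypothesis |
|---|---|---|---|
| $1<\rho<2$ | $n+\sqrt n\,\varepsilon^{-2}$ | $n\ln\ln\frac1\varepsilon+\sqrt n\,\varepsilon^{-1}$ | (EB) |
| $\rho\ge2$ | $n+\sqrt n\,\varepsilon^{-\rho}\ln^\rho\frac1\varepsilon$ | $n+\sqrt n\,\varepsilon^{-\rho}$ | (G) |
| $2\le\rho<3$ | $n+\sqrt n\,\varepsilon^{-\rho}\ln^\rho\frac1\varepsilon$ | $\sqrt n\,\varepsilon^{-1}+(n+\sqrt n\,\varepsilon^{-\rho(\rho-2)})\ln^2\frac1\varepsilon$ | (WS) |

The first row is our main result, Theorem 2.6. It gives the rate $O(1/K)$ for the absolute optimality gap, while the feasibility error can decay at any polynomial rate, or exponentially. All our bounds also control the distance to $\mathcal S_2$. They are independent of the dimension and allow unbounded domains.

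The main new tool is a quantitative freezing inequality (Lemma 2.2), which holds even though $F_2$ may vary along $\mathcal S_2$. Theorem 3.2 shows that the second row is optimal when feasibility is measured by distance. Thus, under (G), the number of lower-level evaluations needed jumps from at most doubly logarithmic to order $\varepsilon^{-2}$ at $\rho=2$.

We treat Euclidean geometry only, and our methods fix the number of iterations in advance.

## 2 Subquadratic Setup

### 2.1 Preliminaries

The following assumption is in force throughout.

**Assumption 1.**

1. The functions $g_1,g_2:\mathcal X\to(-\infty,\infty]$ are proper, convex and lower semicontinuous.
2. The operators $F_i=\frac1n\sum_{a=1}^nF_i^a$ are monotone. There are $L_i>0$ with $\frac1n\sum_a\|F_i^a(x)-F_i^a(y)\|^2\le L_i^2\|x-y\|^2$ for all $x,y$.
3. There are $x^*\in\mathcal S_2$ and $p^*$ in the normal cone $N_{\mathcal S_2}(x^*)$ with $-F_1(x^*)-p^*\in\partial g_1(x^*)$.

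Item 2 implies that $F_i$ is $L_i$-Lipschitz. Item 3 follows from solvability and the constraint qualification in [1]. Our algorithms use exact proximal maps of $tg_2$ and $sg_1+tg_2$ for $s,t>0$. In contrast to [1], the weight $t$ can be large. This makes no difference when $g_2$ is an indicator function.

**Gap functions.** Fix $x_0\in\operatorname{dom}g_2$ and positive numbers $D\ge\|x_0-x^*\|$ and $B\ge\|p^*\|$. Let $\mathbb B$ be the closed ball of radius $D$ around $x_0$. Write

$$
d(x)=\operatorname{dist}(x,\mathcal S_2),\qquad H_i(x,y)=\langle F_i(y),x-y\rangle+g_i(x)-g_i(y),
$$

$$
\Theta_{\rm Feas}(x)=\sup_{u\in\mathbb B\cap\operatorname{dom}g_2}H_2(x,u),\qquad
\Theta_{\rm Opt}(x)=\sup_{u\in\mathbb B\cap\mathcal S_2\cap\operatorname{dom}g_1}H_1(x,u).
$$

For large enough $D$, these dominate the gaps over the compact test sets of [1]. By item 3,

$$
\Theta_{\rm Opt}(x)\ge H_1(x,x^*)\ge-\langle p^*,x-x^*\rangle\ge-B\,d(x). \tag{2.1}
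$$

In particular, $|\Theta_{\rm Opt}|\le\Theta_{\rm Opt}+2Bd$.

**Definition 2.1.** For $\mu>0$ and $\rho\ge1$, consider the conditions

$$
\begin{aligned}
&\text{(WS)}&H_2(y,z)&\ge\mu\,d(y)^\rho&&\forall y\in\operatorname{dom}g_2,\ z\in\mathcal S_2,\\
&\text{(G)}&-H_2(z,y)&\ge\mu\,d(y)^\rho&&\forall y\in\operatorname{dom}g_2,\ z\in\mathcal S_2,\\
&\text{(EB)}&\|r\|&\ge\mu\,d(y)^{\rho-1}&&\forall y\notin\mathcal S_2,\ r\in F_2(y)+\partial g_2(y).
\end{aligned}
$$

Condition (WS) is the weak sharpness of [1, 2], with $\mu=\kappa/\rho$. Each condition implies the next, because $H_2(y,z)\le-H_2(z,y)\le\langle r,y-z\rangle$.

The Attouch–Czarnecki condition of [1] requires $\sum_k\tau_kh(\beta_kp)<\infty$ for every normal vector $p$ of $\mathcal S_2$. Here $\tau_k$ are step sizes, $\beta_k$ are nonincreasing regularization weights, and

$$
h(p)=\sup_{z\in\mathcal S_2,\ y\in\operatorname{dom}g_2}\{H_2(z,y)+\langle p,y\rangle\}-\sup_{z\in\mathcal S_2}\langle p,z\rangle .
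$$

Condition (G) is its uniform Hölderian form: it gives $h(p)\le\sup_{t\ge0}(t\|p\|-\mu t^\rho)$. This is the estimate on $h$ behind the explicit rates in [1, 2].

For $1<\rho<2$, define a length and a condition number by

$$
\ell=\min\Big\{D,\Big(\frac{\mu}{4L_2}\Big)^{1/(2-\rho)}\Big\},\qquad \chi=(D/\ell)^{2-\rho}.
$$

A Lipschitz operator cannot by itself produce growth of order $\rho<2$ near $\mathcal S_2$. The growth must come from $g_2$, and part of it survives when $F_2$ is replaced by a constant.

**Lemma 2.2 (freezing).** *Let $0<\delta\le D$. The inequality*

$$
d(y)\le\frac\delta{50}\Big(1+\frac{\|y-z\|^2}{D^2}\Big)+\Lambda\,H_2(y,z)\qquad\forall y\in\operatorname{dom}g_2,\ z\in\mathcal S_2 \tag{2.2}
$$

*holds in each of the following cases.*

*(a) Condition (EB) holds with $1<\rho<2$, and $\displaystyle\Lambda=\frac4{L_2\ell}\Big(\frac{2500D^3}{\ell\delta^2}\Big)^{\rho/(2-\rho)}$.*

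*(b) Condition (WS) holds with $\rho\ge1$, and $\Lambda=\max\{(L_2D)^{-1},\ \mu^{-1}(50/\delta)^{\rho-1}\}$.*

Applying (2.2) to the zeros of $H_2(\cdot,z)$ and letting $\delta\to0$ gives

$$
\mathcal S_2=\operatorname{argmin}\{g_2+\langle F_2(z),\cdot\rangle\}\qquad\text{for every }z\in\mathcal S_2. \tag{2.3}
$$

**Remark 2.1.** The general optimality bound in [1, Theorem 2.6] contains a multiple of $(\beta_K^2\sum_{k<K}\tau_k)^{-1}$. This term tends to zero only if $\sum_k\tau_k\beta_k^2=\infty$. In that regime, the Attouch–Czarnecki condition alone implies (2.3); see Appendix B.3. For rates we need a uniform condition such as (EB).

### 2.2 Two-phase extragradient with variance reduction

Our subroutine is the single-level method of [3]. It takes a proper convex lower semicontinuous $G$ and an operator $F=\frac1n\sum_aF^a$ satisfying Assumption 1(2) with constant $L$.

> **Algorithm 1: $\mathrm{VR}(F,G,L,x_0,K)$.**
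> Set $\theta=1/n$, $\tau=1/(2\sqrt nL)$ and $w_0=x_0$. For $k=0,\dots,K-1$, draw $\xi_k$ uniformly from $\{1,\dots,n\}$ and set
> $$\begin{aligned}
> v_k&=(1-\theta)x_k+\theta w_k,\\
> y_{k+1}&=\operatorname{prox}_{\tau G}(v_k-\tau F(w_k)),\\
> A_k&=F(w_k)+F^{\xi_k}(y_{k+1})-F^{\xi_k}(w_k),\\
> x_{k+1}&=\operatorname{prox}_{\tau G}(v_k-\tau A_k).
> \end{aligned}$$
> Independently, set $w_{k+1}=x_{k+1}$ with probability $\theta$, and $w_{k+1}=w_k$ otherwise.
>
> Return $\bar y=\frac1K\sum_{k<K}y_{k+1}$.

Its expected cost is at most $n+3K$ evaluations.

Our method first solves the lower level accurately. It then freezes $F_2$ and solves one single-level problem.

> **Algorithm 2.** Parameters: $K\in\mathbb N$, $\lambda,\eta>0$ and $\gamma\ge1/L_2$. Put $\Gamma=\gamma L_2$ and $c_0=x_0$.
>
> **Phase I.** For $j=0,1,\dots$:
> 1. Define $T(w)=\operatorname{prox}_{\gamma g_2}(c_j-\gamma F_2(w))$, and set $w=c_j$.
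> 2. While $4\Gamma^2\|T(w)-w\|>\|T(T(w))-c_j\|$, replace $w$ by
> $$\mathrm{VR}\big(F_2,\ g_2+\tfrac1{2\gamma}\|\cdot-c_j\|^2,\ L_2,\ w,\ \lceil16\sqrt n\,\Gamma\rceil\big).$$
> 3. Set $c_{j+1}=T(T(w))$. If $\|c_{j+1}-c_j\|\le\eta$, set $\tilde z=c_{j+1}$ and go to Phase II.
>
> **Phase II.** Return
> $$\bar y=\mathrm{VR}\big(F_1,\ g_1+\lambda(g_2+\langle F_2(\tilde z),\cdot\rangle),\ L_1,\ x_0,\ K\big).$$

The weight $\lambda$ appears only inside the proximal map, so increasing it does not reduce the step size.

### 2.3 Analysis

The proofs are in Appendix C. For Algorithm 1 and $u\in\operatorname{dom}G$, put

$$
\Psi_k(u)=\langle F(y_{k+1}),y_{k+1}-u\rangle+G(y_{k+1})-G(u),\qquad\bar\Psi=\frac1K\sum_{k<K}\Psi_k .
$$

The first lemma adapts the estimates of [3]. It does not assume that the VI with data $(F,G)$ has a solution. This matters because the Phase II problem need not have one.

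**Lemma 2.3.** *Algorithm 1 satisfies the following for every $u\in\operatorname{dom}G$.*

*(i) $\mathbb E\bar\Psi(u)\le2\sqrt nL\|x_0-u\|^2/K$.*

*(ii) $\mathbb E\sup_{u'\in\mathbb B\cap\operatorname{dom}G}\bar\Psi(u')\le6.5\sqrt nLD^2/K$.*

*(iii) If $c\ge0$ and $\mathbb E\Psi_k(u)\ge-c$ for all $k<K$, then*

$$
\max_{k<K}\mathbb E\|y_{k+1}-u\|^2\le12\|x_0-u\|^2+\frac{6Kc}{\sqrt nL}.
$$

The next two lemmas treat the two phases.

**Lemma 2.4.** *Each outer step of Phase I has conditional expected cost $O((n+\sqrt n\,\Gamma)\ln(2\Gamma))$. Under (EB), in each case below, Phase I almost surely ends within $J$ outer steps, with $\|\tilde z-x^*\|\le D$ and $d(\tilde z)\le\eta$.*

*(a) If $1<\rho<2$ and $\eta\le\ell$, then $J=O\Big(\frac1{2-\rho}\Big(\frac{\chi^2}{\Gamma^2}+\ln\ln\frac{16\Gamma\ell}\eta\Big)\Big)$.*

*(b) If $\rho\ge2$, $\eta\le D$ and $\gamma\ge4\mu^{-1}(2/\eta)^{\rho-2}$, then $J=O(\ln(4D/\eta))$.*

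*The implied constants are absolute.*

Set $\varepsilon_K=\sqrt nL_1D^2/K$.

**Lemma 2.5.** *Suppose that (2.2) holds with $\Lambda\ge(L_2D)^{-1}$, and that*

$$
0<\delta\le\min\Big\{D,\frac{\varepsilon_K}B\Big\},\qquad\lambda\ge\frac{30\Lambda\varepsilon_K}\delta,\qquad\eta\le\frac{\varepsilon_K}{50\lambda L_2D}. \tag{2.4}
$$

*Then, for every $\tilde z$ with $\|\tilde z-x^*\|\le D$ and $d(\tilde z)\le\eta$, the output of Phase II satisfies*

$$
\mathbb E|\Theta_{\rm Opt}(\bar y)|\le9\varepsilon_K,\qquad\mathbb E\,d(\bar y)\le\delta,\qquad\mathbb E\,\Theta_{\rm Feas}(\bar y)\le4L_2D\delta. \tag{2.5}
$$

Together these give the main theorem.

**Theorem 2.6.** *Let (EB) hold with $1<\rho<2$. Take $\Lambda$ from Lemma 2.2(a), and choose $\delta,\lambda,\eta$ satisfying (2.4) and $\eta\le\ell$. Then Algorithm 2 returns $\bar y$ with*

$$
\mathbb E|\Theta_{\rm Opt}(\bar y)|\le\frac{9\sqrt nL_1D^2}K,\qquad\mathbb E\operatorname{dist}(\bar y,\mathcal S_2)\le\delta,\qquad\mathbb E\,\Theta_{\rm Feas}(\bar y)\le4L_2D\delta .
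$$

*In expectation, it evaluates at most $n+3K$ components of $F_1$ and*

$$
O\left(\frac{(n+\sqrt n\,\Gamma)\ln(2\Gamma)}{2-\rho}\Big(\frac{\chi^2}{\Gamma^2}+\ln\ln\frac{16\Gamma\ell}\eta\Big)\right) \tag{2.6}
$$

*components of $F_2$.*

The conditions on $\lambda$ and $\eta$ are one-sided, and conservative choices affect only the double logarithm. The method can therefore be run without knowing the growth constants.

**Proposition 2.7.** *Let (EB) hold with $1<\rho<2$, and put $\alpha=(2-\rho)/(2+\rho)$. Run Algorithm 2 with $\gamma=1/L_2$, $\lambda=\lambda_K$ and $\eta=1/(K^2\lambda_K)$, where $\lambda_K^\alpha/K\to\infty$. For all large $K$,*

$$
\mathbb E|\Theta_{\rm Opt}(\bar y)|\le9\varepsilon_K,\qquad\mathbb E\,d(\bar y)\le\lambda_K^{-\alpha},\qquad\mathbb E\,\Theta_{\rm Feas}(\bar y)\le4L_2D\lambda_K^{-\alpha},
$$

*and Phase I has expected cost $O(n\ln\ln\lambda_K)$.*

Choosing $\lambda_K=K^m$ with large $m$ gives any polynomial feasibility rate. Choosing $\lambda_K=2^K$ gives exponential decay at lower-level cost $O(n\ln K)$, and uses none of $\mu,\rho,B,D$.

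**Remark 2.2 (complexity).** For target gaps $\varepsilon_1$ (optimality) and $\varepsilon_2$ (feasibility), take

$$
K=\lceil9\sqrt nL_1D^2/\varepsilon_1\rceil,\qquad \delta=\min\{D,\ \varepsilon_K/B,\ \varepsilon_2/(4L_2D)\}.
$$

Take the smallest admissible $\lambda$ and the largest admissible $\eta$. Then $1/\eta$ is polynomially bounded in $1/\varepsilon_1$ and $1/\varepsilon_2$. With $\Gamma=1$ and fixed problem constants, the total cost for small $\varepsilon_1,\varepsilon_2$ is

$$
O\Big(\frac{\sqrt nL_1D^2}{\varepsilon_1}+n\ln\ln\frac1{\varepsilon_1\varepsilon_2}\Big).
$$

If $\chi$ is large, the choice $\Gamma=\chi$ makes (2.6) of order $(n+\sqrt n\chi)/(2-\rho)$, up to logarithms.

Every single-level VI is an instance of (P) satisfying (EB), with $F_2=0$ and $g_2=0$. The first term above is the optimal order for that special case [3, 4].

## 3 Quadratic and Superquadratic Setup

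For $\rho\ge2$, condition (G) no longer implies (2.3). For example, take $F_2(x)=x$ and let $g_2$ be the indicator of the unit ball. We therefore keep $F_2$ in the operator, with a constant weight.

### 3.1 Analysis

The proofs are in Appendix D.

**Theorem 3.1.** *Let (G) hold with $\rho\ge1$, and let $\delta>0$. Put*

$$
\lambda=3B\delta^{1-\rho}/\mu,\qquad L=L_1+\lambda L_2,\qquad K=\lceil\sqrt nLD^2/(B\delta)\rceil .
$$

*Then $\bar y=\mathrm{VR}(F_1+\lambda F_2,\ g_1+\lambda g_2,\ L,\ x_0,\ K)$ satisfies*

$$
\mathbb E|\Theta_{\rm Opt}(\bar y)|\le9B\delta,\qquad\mathbb E\,d(\bar y)\le\delta, \tag{3.1}
$$

*and $\mathbb E\,\Theta_{\rm Feas}(\bar y)\le\mu\delta^\rho+2L_2D\delta$. The expected cost is*

$$
O\Big(n+\frac{\sqrt nL_1D^2}{B\delta}+\frac{\sqrt nL_2D^2}{\mu\delta^\rho}\Big).
$$

For $\rho\ge2$, the last term is necessary. Consider any randomized algorithm that knows $F_1,g_1,g_2$ and all constants. It may compute without restriction and may adaptively request values $F_2^a(x)$. We require only that its query points and output lie in $\operatorname{dom}g_2$, as they do for our methods.

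**Theorem 3.2.** *Let $n\ge1$, $\rho\ge2$ and $L_2,\mu,B,D,\delta>0$ satisfy*

$$
\delta\le D/300,\qquad L_2\ge4\sqrt n\,\mu\,(100\delta)^{\rho-2}.
$$

*In a sufficiently high dimension, there is a finite family of instances satisfying Assumption 1 and (G) with these constants, with $F_1$ constant and $g_1=0$, for which the following holds. Every algorithm that achieves (3.1) on all of them makes, on at least one of them, an expected number of requests greater than*

$$
\frac{\sqrt nL_2D^2}{256\,\mu\,(100\delta)^\rho}.
$$

For $\rho>2$, the restriction on $L_2$ holds for all small $\delta$. For $\rho=2$, it reads $L_2/\mu\ge4\sqrt n$. Since (G) implies (EB), Theorem 2.6 cannot extend to $\rho=2$.

Under the stronger condition (WS), freezing remains useful past this threshold.

**Proposition 3.3.** *Let (WS) hold with $\rho\ge2$, and fix the problem constants. For small $\varepsilon$, Algorithm 2 with suitable parameters makes all three expectations in (2.5) of order $O(\varepsilon)$, at expected cost*

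$$
O\Big(\sqrt n\,\varepsilon^{-1}+\big(n+\sqrt n\,\varepsilon^{-\rho(\rho-2)}\big)\ln^2\frac1\varepsilon\Big).
$$

As $\varepsilon\to0$, the single-level term dominates for $\rho<1+\sqrt2$, and the exponent is smaller than $\rho$ for all $\rho<3$. We do not know the optimal complexity under (WS) for $\rho\ge1+\sqrt2$.

## A Tools

We use the standard extragradient inequality.

**Lemma A.1.** *Let $y=\operatorname{prox}_{\tau G}(v-\tau A')$ and $x^+=\operatorname{prox}_{\tau G}(v-\tau A)$. For $u\in\operatorname{dom}G$,*

$$
\begin{aligned}
2\tau[\langle A,y-u\rangle+G(y)-G(u)]\le{}&\|v-u\|^2-\|v-y\|^2-\|x^+-u\|^2\\
&-\|x^+-y\|^2+2\tau\langle A-A',y-x^+\rangle .
\end{aligned}
$$

*Proof.* Add the two optimality inequalities

$$
\begin{aligned}
2\tau[\langle A,x^+-u\rangle+G(x^+)-G(u)]&\le\|v-u\|^2-\|x^+-u\|^2-\|v-x^+\|^2,\\
2\tau[\langle A',y-x^+\rangle+G(y)-G(x^+)]&\le\|v-x^+\|^2-\|y-x^+\|^2-\|v-y\|^2.\qquad\square
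\end{aligned}
$$

## B Facts on variational inequalities

### B.1 Frozen gap functions

The operator $F_2+\partial g_2$ is maximally monotone, so $\mathcal S_2$ is closed and convex. Write $\hat y$ for the projection of $y$ onto $\mathcal S_2$.

For $z\in\mathcal S_2$, let $\phi_z=H_2(\cdot,z)$. This function is convex, and it is nonnegative because $-F_2(z)\in\partial g_2(z)$. For $z'\in\mathcal S_2$, monotonicity gives $\phi_z(z')+\phi_{z'}(z)\le0$. Hence $\phi_z=0$ on $\mathcal S_2$.

The functions $\phi_{z'}$ and $\phi_z$ differ by an affine function with gradient $F_2(z')-F_2(z)$. It vanishes on $\mathcal S_2$, and therefore on the affine hull $\operatorname{aff}\mathcal S_2$. Thus

$$
\phi_{z'}(y)\le\phi_z(y)+L_2\|z'-z\|\operatorname{dist}(y,\operatorname{aff}\mathcal S_2). \tag{B.1}
$$

For $y,u\in\operatorname{dom}g_2$, the identity $\phi_z(\hat y)=0$ gives

$$
H_2(y,u)=H_2(\hat y,u)+\phi_z(y)+\langle F_2(u)-F_2(z),y-\hat y\rangle .
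$$

Since $H_2(\hat y,u)\le-\phi_{\hat y}(u)\le0$, we obtain

$$
H_2(y,u)\le\phi_z(y)+L_2\|u-z\|\,d(y). \tag{B.2}
$$

### B.2 Proof of Lemma 2.2

For (b), either $d(y)\le\delta/50$, or $d(y)\le(50/\delta)^{\rho-1}d(y)^\rho\le\Lambda\phi_z(y)$.

For (a), put $q=1/(\rho-1)>1$. Since $\mu\ge4L_2\ell^{2-\rho}$, condition (EB) gives, for every $s>0$,

$$
r\in F_2(y)+\partial g_2(y),\quad\|r\|\le2L_2s\quad\Longrightarrow\quad d(y)\le\ell\Big(\frac s{2\ell}\Big)^q\le\frac s2\Big(\frac s\ell\Big)^{q-1}. \tag{B.3}
$$

*Step 1: a local estimate.* We claim that for $z\in\mathcal S_2$, $y\in\operatorname{dom}g_2$ and every positive $s\ge\|y-z\|$,

$$
d(y)\le\frac{\phi_z(y)}{L_2s}+\frac s2\Big(\frac s\ell\Big)^{q-1}. \tag{B.4}
$$

Take $c>\phi_z(y)$, $t=c/(L_2s)^2$ and $y'=\operatorname{prox}_{t\phi_z}(y)$. This proximal map is nonexpansive and fixes $z$, so $\|y'-z\|\le s$. Moreover,

$$
(y-y')/t\in\partial\phi_z(y')=F_2(z)+\partial g_2(y').
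$$

The subgradient inequality gives $\|y-y'\|^2\le t\phi_z(y)\le tc$. Hence $\|y-y'\|\le c/(L_2s)$ and $\|y-y'\|/t\le L_2s$.

The vector $r=(y-y')/t+F_2(y')-F_2(z)$ therefore lies in $F_2(y')+\partial g_2(y')$ and has norm at most $2L_2s$. Apply (B.3) at $y'$, use $d(y)\le\|y-y'\|+d(y')$, and let $c\downarrow\phi_z(y)$. This proves (B.4).

*Step 2: choice of scales.* Put

$$
R=\frac{50D^2}\delta,\qquad\sigma=\frac{\delta\ell}{50D},\qquad s=\ell\Big(\frac\sigma R\Big)^{2/(q-1)}.
$$

Then $\sigma\le\min\{\ell,\delta/50\}$ and $s\le\ell\le R$.

If $\|y-z\|>R$, then $d(y)\le\|y-z\|^2/R$, and (2.2) holds. It also holds if $d(y)\le\sigma$. So assume $\|y-z\|\le R$ and $d(y)>\sigma$.

*Step 3: distance to the affine hull.* Let $e=\operatorname{dist}(y,\operatorname{aff}\mathcal S_2)$ and $y_1=z+\frac sR(y-z)$. Then

$$
\|y_1-z\|\le s,\qquad d(y_1)\ge\frac sRe,\qquad\phi_z(y_1)\le\frac sR\phi_z(y).
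$$

By (B.4),

$$
e\le\frac{\phi_z(y)}{L_2s}+\frac{\sigma^2}{2R}.
$$

Since $\|\hat y-z\|\le R$, inequality (B.1) now yields

$$
\phi_{\hat y}(y)\le\frac{2R}s\phi_z(y)+\frac{L_2\sigma^2}2. \tag{B.5}
$$

*Step 4: distance to $\mathcal S_2$.* The point $y_2=\hat y+\frac\sigma{d(y)}(y-\hat y)$ satisfies $d(y_2)=\|y_2-\hat y\|=\sigma$. Apply (B.4) to $y_2$, with base point $\hat y$ and radius $\sigma\le\ell$. By convexity of $\phi_{\hat y}$,

$$
\sigma\le\frac{\phi_{\hat y}(y)}{L_2d(y)}+\frac\sigma2 .
$$

Combining this with (B.5) gives

$$
d(y)\le\frac{2\phi_{\hat y}(y)}{L_2\sigma}\le\sigma+\frac{4R}{L_2\sigma s}\phi_z(y).
$$

Finally, $1+2/(q-1)=\rho/(2-\rho)$ and $R/\sigma=2500D^3/(\ell\delta^2)$. So the last coefficient equals $\Lambda$. $\square$

### B.3 Proof of the claim in Remark 2.1

Let $z\in\mathcal S_2$, $\phi_z(y)=0$ and $p\in N_{\mathcal S_2}(z)$. We have $h(\beta_kp)\ge0$, $\sum_k\tau_kh(\beta_kp)<\infty$ and $\sum_k\tau_k\beta_k^2=\infty$. Hence $\liminf_kh(\beta_kp)/\beta_k^2=0$.

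For $0<c\le1/\beta_0$, put $y_k=z+c\beta_k(y-z)$. Then $\phi_z(y_k)=0$, so $H_2(z,y_k)\ge-L_2\|y_k-z\|^2$. Consequently,

$$
h(\beta_kp)/\beta_k^2\ge c\langle p,y-z\rangle-L_2c^2\|y-z\|^2 .
$$

Take the lower limit, divide by $c$, and let $c\downarrow0$. This shows $\langle p,y-z\rangle\le0$.

Choosing $p$ orthogonal to $\operatorname{aff}\mathcal S_2$ shows that $y\in\operatorname{aff}\mathcal S_2$. By (B.1), $\phi_{\hat y}(y)=0$. Repeating the argument with $z=\hat y$ and $p=y-\hat y$ gives $y=\hat y\in\mathcal S_2$. $\square$

## C Proofs of Section 2

### C.1 Proof of Lemma 2.3

A run has finitely many possible outcomes, so all moments below are finite. Define

$$
\begin{aligned}
\mathcal E_k(u)&=(1-\theta)\|x_k-u\|^2+\|w_k-u\|^2,\\
\mathcal R_k&=(1-\theta)\|y_{k+1}-x_k\|^2+\theta\|y_{k+1}-w_k\|^2+\|x_{k+1}-y_{k+1}\|^2,\\
Q_k&=\mathcal R_k-2\tau\langle A_k-F(w_k),y_{k+1}-x_{k+1}\rangle,\\
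M_k(u)&=2\tau\langle A_k-F(y_{k+1}),u-y_{k+1}\rangle\\
&\quad+\|w_{k+1}-u\|^2-\theta\|x_{k+1}-u\|^2-(1-\theta)\|w_k-u\|^2 .
\end{aligned}
$$

The expression $\|v-u\|^2-\|v-y\|^2$ in Lemma A.1 is affine in $v$. Substituting $v_k=(1-\theta)x_k+\theta w_k$ therefore gives

$$
\mathcal E_{k+1}(u)+2\tau\Psi_k(u)\le\mathcal E_k(u)-Q_k+M_k(u). \tag{C.1}
$$

For fixed $u$, the term $M_k(u)$ has conditional mean zero. Young's inequality and $4\tau^2L^2=\theta$ give

$$
\mathbb EQ_k\ge\mathbb E\Big[\mathcal R_k-\frac\theta2\|y_{k+1}-w_k\|^2-\frac12\|x_{k+1}-y_{k+1}\|^2\Big]\ge\frac12\mathbb E\mathcal R_k .
$$

Summing (C.1), we obtain for $k\le K$

$$
\mathbb E\mathcal E_k(u)+\frac12\sum_{j<k}\mathbb E\mathcal R_j+2\tau\sum_{j<k}\mathbb E\Psi_j(u)\le2\|x_0-u\|^2. \tag{C.2}
$$

This proves (i).

For (iii), put $W=2\|x_0-u\|^2+2\tau Kc$. By (C.2), $\mathbb E\mathcal E_k(u)\le W$ and $\mathbb E\mathcal R_k\le2W$ for $k<K$. Since $\|y_{k+1}-u\|^2\le2\mathcal E_k(u)+2\mathcal R_k$, its expectation is at most $6W$.

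For (ii), write $M_k(u)=M_k(x_0)+\langle Z_k,u-x_0\rangle$, where

$$
Z_k=2\tau(A_k-F(y_{k+1}))-2\big(w_{k+1}-\theta x_{k+1}-(1-\theta)w_k\big).
$$

The $Z_k$ are martingale differences. The second summand has mean zero even after conditioning on $\xi_k$. Hence

$$
\mathbb E\|Z_k\|^2\le\theta\,\mathbb E\|y_{k+1}-w_k\|^2+4\theta\,\mathbb E\|x_{k+1}-w_k\|^2\le9\,\mathbb E\mathcal R_k .
$$

With $\Sigma=\sum_{k<K}\mathbb E\mathcal R_k$, it follows that $\mathbb E\|\sum_kZ_k\|\le3\sqrt\Sigma$. Sum (C.1), take the supremum over $u$, and then take expectations:

$$
2\tau K\,\mathbb E\sup_{u\in\mathbb B\cap\operatorname{dom}G}\bar\Psi(u)\le2D^2-\frac\Sigma2+3D\sqrt\Sigma\le6.5D^2.\qquad\square
$$

### C.2 Proof of Lemma 2.4

**Cost of an outer step.** Write $c=c_j$ and $\bar c=(I+\gamma(F_2+\partial g_2))^{-1}c$. The map $T$ is $\Gamma$-Lipschitz and fixes $\bar c$. Therefore

$$
\|T(w)-w\|\le2\Gamma\|w-\bar c\|,\qquad\|T(T(w))-c\|\ge\|c-\bar c\|-\Gamma^2\|w-\bar c\| .
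$$

So the while loop ends once $9\Gamma^3\|w-\bar c\|\le\|c-\bar c\|$. If $c=\bar c$, it ends immediately.

In each call to Algorithm 1, the function $G$ is $1/\gamma$-strongly convex and $-F_2(\bar c)\in\partial G(\bar c)$. Hence $\Psi_k(\bar c)\ge\|y_{k+1}-\bar c\|^2/(2\gamma)$. By Lemma 2.3(i) and convexity, each call reduces $\|w-\bar c\|^2$ by a factor of at least $4$ in conditional expectation.

By Markov's inequality, the probability of needing more than $m$ calls is at most $81\Gamma^64^{-m}$. The expected number of calls is thus $O(\ln(2\Gamma))$. Each call and each test has conditional expected cost $O(n+\sqrt n\,\Gamma)$.

**Progress of an outer step.** At the end of the loop, let $y=T(w)$, $c^+=T(y)$ and $b=\|c^+-c\|$. The test gives

$$
\Gamma\|c^+-y\|\le\Gamma^2\|y-w\|\le b/4 .
$$

Since $\Gamma\ge1$, we also have $\|c-y\|\ge3b/4$ and $\Gamma\|y-w\|\le b/4$.

Apply Lemma A.1 with $\tau=\gamma$, $G=g_2$, $v=c$, $A=F_2(y)$, $A'=F_2(w)$ and $u\in\mathcal S_2$. Its left side is nonnegative. Young's inequality gives

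$$
\|c^+-u\|^2\le\|c-u\|^2-\|c-y\|^2+\Gamma^2\|y-w\|^2\le\|c-u\|^2-\frac{b^2}2. \tag{C.3}
$$

In particular, $\|c_j-x^*\|\le D$ for every $j$. Writing $d_j=d(c_j)$, we also get $d_j^2\ge d_{j+1}^2+b^2/2$. Thus Phase I stops no later than the first step with $d_j\le\eta/2$.

Furthermore,

$$
r=\frac{c-c^+}\gamma+F_2(c^+)-F_2(y)\in F_2(c^+)+\partial g_2(c^+),\qquad\|r\|\le\frac{2b}\gamma. \tag{C.4}
$$

Together with (EB), this yields

$$
d_j^2\ge d_{j+1}^2+(\gamma\mu/4)^2d_{j+1}^{2\rho-2}. \tag{C.5}
$$

**Case (a).** At termination, $\|r\|\le2L_2\eta$. So (B.3) and $\eta\le\ell$ give $d(\tilde z)\le\eta$.

To count the steps, put $\omega_j=\Gamma^{-2}(d_j/\ell)^{2(2-\rho)}$. Then $\omega_0\le\chi^2/\Gamma^2$. If $d_{j+1}>0$, then (C.5) and $\gamma\mu/4\ge\Gamma\ell^{2-\rho}$ imply

$$
\omega_j\ge\omega_{j+1}(1+1/\omega_{j+1})^{2-\rho}.
$$

This has two consequences.

- If $\omega_{j+1}\ge1/2$, then $\omega_j-\omega_{j+1}\ge(2-\rho)\omega_{j+1}\ln(1+1/\omega_{j+1})\ge(2-\rho)/2$.
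- In all cases, $\omega_{j+1}\le\omega_j^q$, where $q=1/(\rho-1)$.

After $\lceil2\omega_0/(2-\rho)\rceil$ steps we therefore have $\omega_j\le1/2$. After $i$ further steps, $\omega_j\le2^{-q^i}$. The inequality $\omega_j\le(\eta/(2\Gamma\ell))^2$ implies $d_j\le\eta/2$. Since $\ln q\ge2-\rho$, the bound on $J$ follows.

**Case (b).** As long as $d_{j+1}\ge\eta/2$, inequality (C.5) gives $d_{j+1}^2\le d_j^2/2$. This bounds $J$. At termination, (C.4) and (EB) give

$$
d(\tilde z)^{\rho-1}\le\frac{2\eta}{\gamma\mu}\le(\eta/2)^{\rho-1}.\qquad\square
$$

### C.3 Proof of Lemma 2.5

Write $\varepsilon=\varepsilon_K$. Let $z$ be the projection of $\tilde z$ onto $\mathcal S_2$, and put

$$
\phi=\phi_z,\qquad\Delta=\lambda(F_2(\tilde z)-F_2(z)),\qquad t(y)=\|y-x^*\|/D .
$$

The hypotheses give

$$
\|z-x^*\|\le D,\qquad\|\Delta\|\le\frac\varepsilon{50D},\qquad B\delta\le\varepsilon,\qquad B\Lambda\le\frac\lambda{30}.
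$$

By (2.2),

$$
d(y)\le\frac\delta{50}\big(3+2t(y)^2\big)+\Lambda\phi(y). \tag{C.6}
$$

Up to a constant, the function $G$ in Phase II is $g_1+\lambda\phi+\langle\Delta,\cdot\rangle$. For $u\in\mathcal S_2\cap\operatorname{dom}g_1$, monotonicity of $F_1$ and $\phi(u)=0$ give

$$
\Psi_k(u)\ge H_1(y_{k+1},u)+\lambda\phi(y_{k+1})+\langle\Delta,y_{k+1}-u\rangle . \tag{C.7}
$$

The right side is convex in $y_{k+1}$. Hence (C.7) also holds with $\bar\Psi$ and $\bar y$ in place of $\Psi_k$ and $y_{k+1}$.

**Second moments.** Let $Y=\max_{k<K}\mathbb E\,t(y_{k+1})^2$. Using (2.1), (C.6), (C.7) and $t\le(1+t^2)/2$, we find

$$
\mathbb E\Psi_k(x^*)\ge-\frac\varepsilon{50}(3.5+2.5Y).
$$

Since $K/(\sqrt nL_1)=D^2/\varepsilon$, Lemma 2.3(iii) gives $Y\le12.42+0.3Y$. Thus $Y\le18$. By convexity, $\mathbb E\,t(\bar y)^2\le18$ and $\mathbb E\,t(\bar y)\le4.25$.

**Feasibility.** Inequality (C.6) gives

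$$
\mathbb E\,d(\bar y)\le0.78\,\delta+\Lambda\,\mathbb E\phi(\bar y).
$$

The averaged form of (C.7) at $x^*$, together with Lemma 2.3(i) and (2.1), gives

$$
\lambda\,\mathbb E\phi(\bar y)\le2\varepsilon+0.085\,\varepsilon+B\,\mathbb E\,d(\bar y)\le2.865\,\varepsilon+\frac\lambda{30}\mathbb E\phi(\bar y).
$$

Therefore $\mathbb E\phi(\bar y)\le3\varepsilon/\lambda\le\delta/(10\Lambda)$, and so $\mathbb E\,d(\bar y)\le\delta$.

Every $u\in\mathbb B$ satisfies $\|u-z\|\le3D$. By (B.2),

$$
\mathbb E\,\Theta_{\rm Feas}(\bar y)\le\frac\delta{10\Lambda}+3L_2D\delta\le4L_2D\delta .
$$

**Optimality.** Drop $\lambda\phi\ge0$ from the averaged form of (C.7), and apply Lemma 2.3(ii). Since $\|u-x^*\|\le2D$ on $\mathbb B$,

$$
\mathbb E\,\Theta_{\rm Opt}(\bar y)\le6.5\,\varepsilon+\frac\varepsilon{50}(4.25+2)\le7\varepsilon .
$$

By (2.1), $\mathbb E|\Theta_{\rm Opt}(\bar y)|\le7\varepsilon+2B\delta\le9\varepsilon$. $\square$

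### C.4 Proofs of Theorem 2.6 and Proposition 2.7

Lemma 2.2(a) supplies (2.2), with $\Lambda\ge(L_2D)^{-1}$. Lemma 2.4(a) supplies the cost (2.6) and, almost surely, the required properties of $\tilde z$. Applying Lemma 2.5 conditionally on Phase I proves the theorem.

For the proposition, take $\delta=\lambda_K^{-\alpha}$. Then $\delta=o(1/K)$, and

$$
\Lambda/\delta=C\delta^{-(2+\rho)/(2-\rho)}=C\lambda_K
$$

with $C$ independent of $K$. Since $\varepsilon_K$ is a constant multiple of $1/K$, both (2.4) and $\eta\le\ell$ hold for large $K$. Also $1/\eta\le\lambda_K^3$ eventually, so (2.6) is $O(n\ln\ln\lambda_K)$. $\square$

## D Proofs of Section 3

### D.1 Proof of Theorem 3.1

By Minkowski's inequality, $F_1+\lambda F_2$ has mean-square Lipschitz constant at most $L$. For $u\in\mathcal S_2\cap\operatorname{dom}g_1$, monotonicity, (G) and convexity give

$$
\bar\Psi(u)\ge H_1(\bar y,u)+\lambda\max\{\mu\,d(\bar y)^\rho,\ H_2(\bar y,u)\}.
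$$

Lemma 2.3(ii) then yields $\mathbb E\,\Theta_{\rm Opt}(\bar y)\le6.5B\delta$.

Put $t=\mathbb E\,d(\bar y)/\delta$. Take $u=x^*$ and use Lemma 2.3(i), (2.1) and Jensen's inequality. This gives $3t^\rho-t\le2$, so $t\le1$. Together with (2.1), this proves (3.1).

The same choice of $u$ gives $\lambda\,\mathbb EH_2(\bar y,x^*)\le3B\delta$, that is, $\mathbb EH_2(\bar y,x^*)\le\mu\delta^\rho$. The feasibility bound follows from (B.2) with $z=x^*$. The expected cost is $O(n+K)$. $\square$

### D.2 Proof of Theorem 3.2

The upper level will reward increasing certain variables $t_a$. The lower level will allow this only if many hidden coordinates increase too, and each request will reveal at most one of them.

**Construction.** Put

$$
r=100\delta,\qquad b=\frac r{\sqrt n},\qquad\sigma^2=\frac{4\sqrt n\,\mu r^{\rho-2}}{L_2},\qquad N=\Big\lfloor\frac{D^2}{2\sigma^2r^2}\Big\rfloor,\qquad\nu=\frac{\sigma b}{2N}.
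$$

The hypotheses give $0<\sigma\le1$ and $D\ge3r$. Hence $N\ge D^2/(4\sigma^2r^2)$ and $N\sigma^2\ge2$. Fix an integer $m\ge4nND^2/\nu^2$.

The variable is $x=(u,t)\in\mathbb R^{n\times N\times m}\times\mathbb R^n$, with blocks $x^a=(u_{a,\cdot,\cdot},t_a)$. Set

$$
\mathcal K=\{(u,t):u\ge0,\ \|u\|\le D,\ t\in[0,b]^n\},
$$

$$
g_2=\iota_{\mathcal K},\qquad g_1=0,\qquad F_1\equiv\Big(0,-\frac B{\sqrt n}\mathbf 1\Big),\qquad x_0=0 .
$$

The instances are indexed by $\pi\in\{1,\dots,m\}^{n\times N}$. Write $u_{ai}=u_{a,i,\pi(a,i)}$, and define

$$
P_a(x)=\big(\sigma t_a,\ u_{a1},\ u_{a2}+\nu,\ \dots,\ u_{aN}+(N-1)\nu\big),
$$

with entries numbered $0,\dots,N$. The linear part $M_a$ of $P_a$ has norm at most $1$ and acts only on block $a$.

For $\omega\in\mathbb R^{N+1}$, let $W_i$ swap $\omega_0$ and $\omega_i$ if $\omega_0>\omega_i$, and otherwise leave $\omega$ unchanged. Then $W_i=2\Pi_i-I$, where $\Pi_i$ is the projection onto $\{\omega_0\le\omega_i\}$. So $W_i$ is nonexpansive.

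The composition $W=W_N\circ\cdots\circ W_1$ is also nonexpansive. It satisfies $(W\omega)_0=\min_i\omega_i$, and it fixes every $\omega$ whose entry $0$ is smallest. Define

$$
F_2^a(x)=\frac{\sqrt nL_2}2\,M_a^\top(I-W)(P_a(x)).
$$

**Verification of the assumptions.** Since $W$ is nonexpansive, $V=I-W$ is $2$-Lipschitz and

$$
\langle V\omega-V\omega',\omega-\omega'\rangle\ge\tfrac12\|V\omega-V\omega'\|^2. \tag{D.1}
$$

Thus every $F_2^a$ is monotone, and $\|F_2^a(x)-F_2^a(x')\|\le\sqrt nL_2\|x^a-x'^a\|$. This gives Assumption 1(2).

Let

$$
Z=\{x\in\mathcal K:\ \sigma t_a\le u_{ai}+(i-1)\nu\ \text{ for all }a,i\}.
$$

We have $F_2=0$ on $Z$, so $Z\subseteq\mathcal S_2$.

Given $x\in\mathcal K$, replace each $t_a$ by $t_a^\circ=\sigma^{-1}\min_{0\le i\le N}P_a(x)_i\in[0,t_a]$. This produces a point of $Z$, so $\operatorname{dist}(x,Z)\le\|t-t^\circ\|\le r$. For $z\in Z$, apply (D.1) and keep only entry $0$ on the right:

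$$
\langle F_2(x),x-z\rangle\ge\frac{L_2\sigma^2}{4\sqrt n}\|t-t^\circ\|^2=\mu r^{\rho-2}\|t-t^\circ\|^2\ge\mu\operatorname{dist}(x,Z)^\rho .
$$

The last step uses $\rho\ge2$. For $x\in\mathcal S_2$ the left side is nonpositive. Hence $\mathcal S_2=Z$, and (G) holds.

Let $x^*$ have $t_a=b$ and $u_{ai}=\sigma b$ for all $a,i$, with all other coordinates zero. Then $x^*\in Z$ and $\|x^*\|^2=r^2+N\sigma^2r^2\le D^2$. The vector $p^*=-F_1$ lies in $N_Z(x^*)$ and has norm $B$. This gives Assumption 1(3). Moreover,

$$
\Theta_{\rm Opt}(x)\ge\frac B{\sqrt n}\sum_a(b-t_a)\ge0\qquad\forall x\in\mathcal K. \tag{D.2}
$$

**Information revealed by a request.** For $k\le N$, define $F_2^{a,k}$ like $F_2^a$, with $W_k\circ\cdots\circ W_1$ in place of $W$. It depends on $\pi$ only through $\pi(a,1),\dots,\pi(a,k)$. We claim that

$$
x\in\mathcal K,\quad u_{ak}\le\nu\quad\Longrightarrow\quad F_2^a(x)=F_2^{a,k}(x). \tag{D.3}
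$$

Indeed, after $W_k$ has acted, entry $0$ is at most $u_{ak}+(k-1)\nu\le k\nu$. All entries with index above $k$ are at least $k\nu$, so no further swap occurs.

Draw $\pi$ uniformly and fix the algorithm's random seed. Simulate the algorithm, answering its $k$-th request to component $a$ with $F_2^{a,\min\{k,N\}}$. Abort the simulation if it attempts more than $nN/4$ requests.

For each pair $(a,i)$, define a test point as follows. It is the point of the $i$-th request to component $a$, if that request is made. Otherwise it is the output, or $0$ if the simulation aborts.

No answer given before this point is determined uses $\pi(a,i)$. The test point is therefore independent of $\pi(a,i)$. It lies in $\mathcal K$, so at most $D^2/\nu^2$ of its $u$-coordinates exceed $\nu$. Hence it has $u_{ai}>\nu$ with probability at most $D^2/(m\nu^2)$.

By a union bound, with probability at least $3/4$, every pair $(a,i)$ has $u_{ai}\le\nu$ at its own test point. On this event, (D.3) and induction show that the simulation agrees with the true run until it ends or aborts.

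**Conclusion.** Suppose the expected number of requests is at most $nN/16$ on every instance. By Markov's inequality, the true run makes at most $nN/4$ requests with probability at least $3/4$. So with probability at least $1/2$, both this event and the preceding one occur.

In that case, at least $n/2$ components receive at most $N/2$ requests. For each such $a$, the output $x=(u,t)$ has $u_{ai}\le\nu$ for at least $N/2$ indices $i$.

Let $x'=(u',t')$ be the projection of $x$ onto $Z$, and let $e_a=\|x^a-x'^a\|$. One of these indices satisfies $|u'_{ai}-u_{ai}|\le\sqrt{2/N}\,e_a\le\sigma e_a$. Since $x'\in Z$,

$$
\sigma t'_a\le u'_{ai}+(i-1)\nu\le\sigma e_a+N\nu=\sigma(e_a+b/2).
$$

Thus $b-t_a+2e_a\ge b/2$ for these components. For all other components this quantity is nonnegative. By (D.2) and the Cauchy–Schwarz inequality,

$$
\frac{\Theta_{\rm Opt}(x)}B+2d(x)\ge\frac1{\sqrt n}\sum_a(b-t_a+2e_a)\ge\frac r4 .
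$$

The left side is nonnegative on all of $\mathcal K$. Its expectation over $\pi$ and the seed is therefore at least $r/8=12.5\,\delta$. But (3.1) bounds this expectation by $11\delta$, a contradiction.

On some instance, the expected number of requests must therefore exceed

$$
\frac{nN}{16}\ge\frac{nD^2}{64\sigma^2r^2}=\frac{\sqrt nL_2D^2}{256\,\mu r^\rho}.\qquad\square
$$

### D.3 Proof of Proposition 3.3

Take $K=\lceil\sqrt nL_1D^2/\varepsilon\rceil$ and $\delta=\varepsilon_K/B$, with $\Lambda$ from Lemma 2.2(b). Set

$$
\lambda=30B\Lambda,\qquad\eta=\frac{\varepsilon_K}{50\lambda L_2D},\qquad\gamma=\max\Big\{\frac1{L_2},\ \frac4\mu\Big(\frac2\eta\Big)^{\rho-2}\Big\}.
$$

For small $\varepsilon$, Lemmas 2.4(b) and 2.5 apply, and they give the stated accuracy. We have

$$
\Lambda=\Theta(\varepsilon^{1-\rho}),\qquad\eta=\Theta(\varepsilon^\rho),\qquad\Gamma=O(\varepsilon^{-\rho(\rho-2)}).
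$$

Phase I makes $O(\ln(1/\varepsilon))$ outer steps, each of expected cost $O((n+\sqrt n\,\Gamma)\ln(2\Gamma))$. Phase II has expected cost at most $n+3K$. Adding these proves the bound. $\square$
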